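\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\cost}{\mathsf{c}}
\DeclareMathOperator{\dist}{dist}

\title{A Fourth-Root Law for Stable Reinforcement Learning\\ with Unbounded State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
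\maketitle

\begin{abstract}
We determine how fast a learner must be able to call a simulator in order to stabilize an unknown Markov decision process with unbounded state space. The process belongs to a known class of stabilizable models, of which about $F(R)$ can be told apart within distance $R$ of the origin. The learner is given no stabilizing policy or Lyapunov function for the true model, and no reward that points to one. For every regular growth rate $F$ between polynomial and exponential, we prove that $F(Ct)^{1/4+\varepsilon}$ calls during the first $t$ steps always suffice, and that $O(F(t/C)^{1/4})$ calls in general do not. A fixed number of calls per step therefore has critical exponent $4$. One call per step stabilizes every class of growth $R^\theta$ with $\theta<4$, while a deterministic class on $\Z_+^3$ of growth $R^{4+o(1)}$ defeats every fixed number. Under a Bellman equation assumption, the same budget attains the optimal average cost. Adaptive simulation is essential: if the calls are fixed in advance, no exponent below $1$ is enough.
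\end{abstract}

\section{Introduction}

Shah, Xie and Xu~\cite{SXX} proposed \emph{stability} as the basic goal of reinforcement learning (RL) with unbounded state space. They showed that a fixed number of simulator calls per time step achieves it, provided that the optimal policy for a bounded discounted reward has a Lyapunov function and a uniform action gap. These assumptions make a stabilizing action visible to a look-ahead of bounded depth. We study what happens when the system is only known to be stabilizable.

\medskip
\noindent{\bf A motivating example.} Suppose that the backlog of a network can be drained only while its other queues are held in certain configurations. These configurations are unknown, and they change with the size of the backlog. A scheduler can search for them in a simulator, but the real backlog keeps growing during the search. By the time a configuration is found, it may have stopped working. The scheduler is in a race with the system that it is trying to control.

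\medskip
\noindent{\bf Solutions that may not work.} A bounded look-ahead cannot see a distant configuration. Learning on a finite core and following a safe policy elsewhere~\cite{LXM,LC} requires the safe policy to be known. A third approach is to identify the model wherever the state could be. At time $t$ the state is within distance $O(t)$ of the origin, so with $F(R)$ candidate models on the ball of radius $R$, testing them all takes about $F(t)$ calls. This turns out to be the fourth power of what is needed.

\medskip
\noindent{\bf Challenges.} With a much smaller budget, the learner must accept long periods in which its model is wrong at the current state. It has to catch up at some time, although it may not recognize that time. A lower bound faces the opposite difficulty. Delaying the learner is not enough, so the class must spread its limited uncertainty over infinitely many scales without leaving an opening.

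\medskip
\noindent{\bf Questions of interest.} The work~\cite{SXX} asks how the number of samples per step must scale. We ask: (a) What simulation rate is necessary and sufficient for stability under stabilizability alone? (b) When does a fixed number of calls per step suffice? (c) How much is gained by choosing the calls online?

\medskip
\noindent{\bf Our contributions.} We answer these questions in the minimax sense, in terms of the growth $F$ of the covering numbers of the model class.

\medskip
{\em The Fourth-Root Law.} A total of $F(Ct)^{1/4+\varepsilon}$ calls by time $t$ gives stability and bounded moments of all orders (Theorem~\ref{thm:upper}). The state space can have any dimension, and the dynamics need not be continuous. Under a Bellman equation assumption, the policy is also average-cost optimal (Theorem~\ref{thm:cost}). Conversely, with $O(F(t/6)^{1/4})$ calls, every policy can be made to diverge at linear speed (Theorem~\ref{thm:lower}).

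\medskip
{\em A Critical Exponent.} A fixed number of calls per step suffices for all classes of growth $R^\theta$ if and only if $\theta<4$ (Corollary~\ref{cor:four}). In particular, the assumption of~\cite{SXX} on the discounted optimal policy cannot be weakened to stabilizability.

\medskip
{\em Online Versus Offline Simulation.} If the calls are fixed in advance, even $F(t/12)^{1-\varepsilon}$ of them can fail, however cleverly the actions are chosen (Theorem~\ref{thm:obl}).

\medskip
Here is the idea behind the exponent. Suppose the learner is held back by a sequence of secrets. The $i$th lies at radius $r_i$, and the first $i$ together have $n_i=\log_2F(r_i)$ bits. Against the budget $F(t)^\kappa$, the $i$th secret must last until the state reaches the next one. This requires
\begin{equation}\label{eq:heur}
n_i-n_{i-1}\ \ge\ \kappa\, n_{i+1}.
\end{equation}
An infinite positive sequence with this property exists exactly when $\kappa\le 1/4$.

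\begin{table}[t]
\caption{Comparison with simulator-based results for unbounded state spaces.}
\label{tab}
\begin{center}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c}
\toprule
 & Source of stability & Guarantees\\
\midrule
\cite{SXX} & Stable discounted optimal policy; uniform action gap & Stability with $O(1)$ calls per step\\
\cite{LC} & Known stabilizing policy and known Lyapunov function & Minimax samples for near-optimal reward\\
Ours & Known class, each member stabilizable by its own policy & Minimax exponent of the simulation rate\\
\bottomrule
\end{tabular}}
\end{center}
\end{table}

\medskip
\noindent{\bf Related work.} Table~\ref{tab} lists the closest results in RL. To our knowledge, no earlier work gives matching bounds on the simulation rate needed for stability. The nearest precedent in spirit is Guo's critical exponent for adaptive feedback~\cite{Guo}. Appendix~\ref{app:related} discusses these results and credits the tools that we borrow.

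\medskip
\noindent{\bf Organization.} Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} gives the policy and the lower bounds. All proofs are in Appendices~\ref{app:upper}--\ref{app:lower}.

\section{Setup and Problem Statement}\label{sec:setup}

\subsection{Markov Decision Process and Online Policy}

\noindent{\bf Models.} The state space is a complete separable metric space $(\mS,\dist)$ with an origin $o$, and $\|s\|=\dist(s,o)$. The main examples are $\R^d$ and $\Z_+^d$. The action space $\mA$ is finite. A \emph{model} $M$ is a measurable transition kernel $p_M(\cdot|s,a)$ with bounded jumps. We scale the metric so that every jump has length at most $1$. The true model $M^*$ is an unknown member of a known class $\mM$.

\medskip
\noindent{\bf Online policy and simulation budget.} A simulator call at any chosen pair $(s,a)$ returns an independent sample from $p_{M^*}(\cdot|s,a)$. At time $t=0,1,\dots$, an online policy observes $s_t$, makes at most $\beta_t$ calls, and chooses $a_t$. The system then moves to $s_{t+1}\sim p_{M^*}(\cdot|s_t,a_t)$. All choices may be randomized and may depend on all earlier observations. The \emph{budget} is
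\[
Q(t)=\sum_{u\le t}\beta_u .
\]
Our policy respects each cap $\beta_t$. Our lower bounds hold even if unused calls may be saved for later.

\medskip
\noindent{\bf Growth of a class.} We compare models on a ball by the Wasserstein pseudometric
\[
D_R(M,M')=\sup_{\|s\|\le R,\ a\in\mA}\ \ \sup_{\psi\ 1\text{-Lipschitz}}
\Big|\int\psi\,dp_M(\cdot|s,a)-\int\psi\,dp_{M'}(\cdot|s,a)\Big| .
\]
A \emph{$\delta$-net} for $D_R$ is a subset of $\mM$ that has a point within distance $\delta$ of every member of $\mM$. Let $N(R,\delta)$ be the smallest size of such a net.

\begin{defn}[Growth]
A function $F=e^f$ is a \emph{growth function} if, for all large $R$, the ratio $f(R)/\ln R$ is positive and nondecreasing, and $f(R)/R$ is nonincreasing with limit $0$. The class $\mM$ has \emph{growth at most $F$} if
\[
\limsup_{R\to\infty}\frac{\ln N(R,\delta)}{\ln F(R)}\le1\qquad\text{for every }\delta>0 .
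\]
\end{defn}

Examples are $R^\theta$ for $\theta>0$, $\exp(\ln^pR)$ for $p>1$, and $\exp(R^p)$ for $0<p<1$. For large $R$, the function $f$ is continuous and strictly increasing, and for some $c>0$,
\begin{equation}\label{eq:f}
f(R)\ge c\ln R,\qquad f(2R)\le 2f(R)\le f(R^2).
\end{equation}
Polynomial growth arises from finitely many unknown parameters. On $\Z_+^d$, suppose that fixed polynomial inequalities in $s$ and an unknown $\xi\in\R^k$ decide which of finitely many unknown increment laws applies. Then $N(R,\delta)\le C_\delta R^{dk}$ by Warren's bound on sign patterns~\cite{Warren}.

\subsection{Stability}

\begin{defn}[Stability~\cite{SXX}]\label{def:stable}
A sequence $\{\pi^t\}$ of Markov decision rules is \emph{stable} if for every $\zeta\in(0,1)$ there is a bounded set $\mS_\zeta$ with the following properties for all $s\in\mS$.
\begin{enumerate}
\item Boundedness: $\limsup_{t\to\infty}\P(s_t\notin\mS_\zeta\mid s_0=s)\le\zeta$.
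\item Recurrence: the expected time to reach $\mS_\zeta$, starting from $s$ at time $t$, is bounded uniformly in $t$.
\end{enumerate}
\end{defn}

At the other extreme, we say that $\mM$ \emph{defeats} an online policy if for every $\zeta>0$ there are $M^*\in\mM$ and $s_0$ such that
\[
\P\big(\|s_t\|\ge t\text{ for all }t\big)\ge1-\zeta .
\]

\noindent{\bf Stabilizable classes.} We impose the drift condition of~\cite{SXX} on some policy for each model. Different models may need unrelated policies and unrelated Lyapunov functions.

\begin{condition}\label{cond:lyap}
There are constants $0<\alpha\le1\le\nu$ and $B\ge0$ such that every $M\in\mM$ has a stationary policy $\pi_M$ and a $\nu$-Lipschitz function $L_M$ satisfying $\|s\|\le L_M(s)\le\nu(1+\|s\|)$ and
\[
\E_{M,\pi_M}\big[L_M(s_{t+1})-L_M(s_t)\mid s_t=s\big]\le-\alpha\qquad\text{whenever }L_M(s)>B .
\]
\end{condition}

The Lipschitz property replaces the bounded increment property of~\cite{SXX}. It is stronger in general. The two agree when $\dist$ is the graph distance of the possible transitions.

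\medskip
\noindent{\bf Problem statement.} Given $F$, find the smallest budget with which every class of growth at most $F$ that satisfies Condition~\ref{cond:lyap} can be stabilized.

\section{Online Stable Policy and Its Optimality}\label{sec:main}

\subsection{Stable Policy with a Fourth-Root Budget}

\noindent{\bf Overview of policy.} Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/10$ and $K=32\nu/\alpha$. Choose $R_1\ge K$ so large that, for all $R\ge R_1$, the properties of $f$ above hold and $N(R,1)\le F(R)^{1+\eta}$. Define
\[
f_n=f(R_n),\qquad R_{n+1}=\max\big\{KR_n,\ f^{-1}((1+\eta)f_n)\big\},\qquad t_n=\lceil R_n/K\rceil .
\]
By \eqref{eq:f},
\begin{equation}\label{eq:radii}
KR_n\le R_{n+1}\le R_n^2,\qquad (1+\eta)f_n\le f_{n+1}\le(1+\eta)f(KR_n),\qquad t_{n+1}-t_n\ge R_n/2 .
\end{equation}
In particular $n=o(f_n)$. \emph{Epoch $n$} is the time interval $[t_n,t_{n+1})$.

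An oracle runs in the background and uses every call that the budget permits. Its successive runs output models $\hM_n\in\mM$. During epoch $n$ the policy follows $\pi_{\hM_n}$, provided that $\hM_n$ is available at time $t_n$. At all other times it plays a fixed action. The oracle never looks at the real trajectory. Given its outputs, the policy is thus a sequence of Markov decision rules.

\medskip
\noindent{\bf A prior on models.} Write $D_j$ for $D_{R_j}$, and $\mB_j(M,r)$ for the closed $D_j$-ball of radius $r$ around $M$. By the growth assumption, there are integers $m_j\to\infty$ with $m_1=0$ and $m_{j+1}-m_j\in\{0,1\}$, and $9^{-m_j}$-nets $\mN_j$ for $D_j$ with $|\mN_j|\le e^{(1+\eta)f_j}$. Let
\[
\mu=\sum_{j\ge1}2^{-j}\,\mathrm{Uniform}(\mN_j).
\]
The oracle handles only the countably many atoms of $\mu$, so no measurability issue arises.

\medskip
\noindent{\bf Selection from a list.} The following procedure adapts the elimination rule of Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS}. Its inputs are a finite list of models, a level $j$, a tolerance $\delta$ and a sample size $k$. It repeats three steps until one entry remains.
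\begin{enumerate}
\item Take two remaining entries $M,M'$ with the largest $D_j(M,M')$.
\item Take $(s,a)$ with $\|s\|\le R_j$, and a $1$-Lipschitz $\psi$ with $\psi(s)=0$, such that the means of $\psi$ under $p_M(\cdot|s,a)$ and $p_{M'}(\cdot|s,a)$ differ by at least $D_j(M,M')-\delta/2$.
\item Average $\psi$ over $k$ calls at $(s,a)$. Delete whichever of $M,M'$ has its mean farther from this average, breaking ties arbitrarily.
\end{enumerate}

\noindent{\bf Outward Refinement Oracle.} The oracle identifies the model on a small ball by exhaustive search. It then extends its answer outward one level at a time, testing only random continuations of that answer. Fix an integer $h$ with $(1+\eta)^h\ge8$. For $n>h$, put
\[
q_n=\big\lceil e^{(1/4+4\eta)f_{n+1}}\big\rceil,\qquad k_n=\big\lceil 32\cdot81^nf_{n+1}^2\big\rceil,\qquad e_n=3^{-m_{n-h}} .
\]
Run $n$ uses tolerance $9^{-n}$ and sample size $k_n$ in every selection. It proceeds as follows.
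\begin{enumerate}
\item[(A)] Select $M_{n-h}$ from $\mN_{n-h}$ at level $n-h$.
\item[(B)] For $j=n-h+1,\dots,n$: for each $i=0,\dots,n$, draw $q_n$ independent models from $\mu$ conditioned on $\mB_{j-1}(M_{j-1},5\cdot9^{-i})$. Select $M_j$ at level $j$ from these $(n+1)q_n$ models.
\item[(C)] Output $\hM_n=M_n$ if $D_{n-h}(M_n,M_{n-h})\le e_n$. Otherwise output $\hM_n=M_{n-h}$.
\end{enumerate}
The conditioning in (B) is well defined because $M_{j-1}$ is an atom of $\mu$.

The next lemma is the core of the paper. Every run is accurate on a small ball, and at bounded intervals a run is accurate on a ball much larger than the state can have reached.

\begin{lem}[Oracle Guarantee]\label{lem:oracle}
Let $\mM$ have growth at most $F$. There are integers $W$ and $n_0$, independent of $M^*$, and events $\mG_n$ with $\P(\mG_n^c)\le\exp(-f_{n+1}^2/2)$, such that the following hold for $n\ge n_0$.
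\begin{enumerate}
\item[(i)] The runs up to run $n$ make at most $F(K^2t_n)^{1/4+\varepsilon}$ calls in total.
\item[(ii)] On $\mG_n$, we have $D_{n-h}(\hM_n,M^*)\le2e_n$.
\item[(iii)] Any $W$ consecutive integers that are at least $n_0$ include an $n$, determined by $M^*$, for which $D_n(\hM_n,M^*)\le e_n$ on $\mG_n$. We call such an $n$ \emph{favorable}.
\end{enumerate}
\end{lem}

\subsubsection{Stability Guarantees}

\begin{thm}\label{thm:upper}
Let $\mM$ satisfy Condition~\ref{cond:lyap} and have growth at most $F$. Suppose that
\[
Q(t)\ge F(K^2t)^{1/4+\varepsilon}\qquad\text{for all large }t .
\]
Then the policy above has the following properties.
\begin{enumerate}
\item[(a)] For every $M^*\in\mM$, with probability one the oracle produces a stable sequence of decision rules. Under that sequence, $\limsup_{t}\P(\|s_t\|>b)\le Ce^{-cb}$ for all $s_0$ and $b$, where $C,c>0$ depend only on $\alpha,\nu,B$.
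\item[(b)] For all $s_0$ and $p\ge1$, we have $\sup_{M^*\in\mM}\sup_t\E\|s_t\|^p<\infty$. The expectation includes the randomness of the oracle.
\end{enumerate}
\end{thm}

\noindent{\bf Optimal cost.} If the policies $\pi_M$ are optimal for a known cost $\cost(s,a)$, then optimality needs no further simulation.

\begin{condition}\label{cond:cost}
There are constants $H$ and $p\ge1$ such that every $M\in\mM$ has a solution $(g_M,V_M)$ of
\begin{equation}\label{eq:bellman}
g_M+V_M(s)=\min_{a}\Big\{\cost(s,a)+\int V_M\,dp_M(\cdot|s,a)\Big\},
\end{equation}
and $\pi_M$ uses only minimizing actions. Moreover, $H(1+\|s\|)^p$ bounds $|\cost(s,a)|$, $|V_M(s)|$ and the Lipschitz constant of $V_M$ on the closed unit ball around $s$.
\end{condition}

Summing \eqref{eq:bellman} along a trajectory shows that no policy with bounded $p$th moments has average cost below $g_{M^*}$.

\begin{thm}\label{thm:cost}
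In the setting of Theorem~\ref{thm:upper}, suppose that Condition~\ref{cond:cost} also holds. Then for all $M^*\in\mM$ and $s_0$,
\[
\lim_{T\to\infty}\frac1T\sum_{t<T}\E\,\cost(s_t,a_t)=g_{M^*} .
\]
\end{thm}

\subsection{The Fourth Root Is Necessary}

\noindent{\bf The Purpose.} We now show that the exponent $1/4$ cannot be lowered, and that $\varepsilon$ cannot be dropped when $F$ is polynomial. The hard classes make the motivating example precise. They are deterministic, so the obstacle is search rather than noise.

\begin{thm}\label{thm:lower}
For every growth function $F$, there is a class of deterministic models that has growth at most $F$, satisfies Condition~\ref{cond:lyap} with $(\alpha,\nu,B)=(1,119,0)$, and defeats every online policy with
\[
Q(t)=O\big(F(t/6)^{1/4}\big).
\]
For $F(R)=R^4$, the state space can be taken to be $\Z_+^3$, with a metric given by a norm.
\end{thm}

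Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following exact threshold.

\begin{cor}\label{cor:four}
Let $\theta,\beta>0$. A budget $Q(t)=\Theta(t^\beta)$ suffices to stabilize every class that satisfies Condition~\ref{cond:lyap} and has growth at most $R^\theta$ if and only if $\beta>\theta/4$. In particular, one call per step suffices when $\theta<4$, and no fixed number suffices when $\theta\ge4$.
\end{cor}

\subsection{Adaptive Simulation Is Necessary}

\noindent{\bf The Purpose.} It is argued in~\cite{SXX} that an unbounded state space calls for online learning. We can measure the advantage of choosing the simulations online. Call a policy \emph{oblivious} if the pairs $(s,a)$ that it simulates at each time are fixed, possibly at random, at the start. Its actions may still depend on everything it observes.

\begin{thm}\label{thm:obl}
For every growth function $F$ and every $\varepsilon\in(0,1)$, there is a class of deterministic models that has growth at most $F$, satisfies Condition~\ref{cond:lyap} with $(\alpha,\nu,B)=(1,119,0)$, and defeats every oblivious policy with $Q(t)=O(F(t/12)^{1-\varepsilon})$.
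\end{thm}

For example, some class of growth at most $R^{3.9}$ is stabilized by one adaptive call per step, yet defeats $t^{3.8}$ calls by time $t$ if they are fixed in advance.

\section{Conclusion}

For stabilizable classes of growth $F$, the minimax simulation budget for stability is the fourth root of $F$, up to an arbitrarily small loss in the exponent and a constant rescaling of time. This is a worst-case law, and particular classes may be much easier. It counts simulator calls only: our policy knows the class, we do not bound its computation, and its transient can be very large when $\varepsilon$ is small. Efficient versions for structured classes, and the size of the transient near the threshold, remain open.

\appendix

\section{Related Work}\label{app:related}

The online simulation model and Definition~\ref{def:stable} come from~\cite{SXX}, whose policy is built on sparse sampling~\cite{KMN}. That policy needs no model class, but it needs a suitable reward. Ours needs a model class and no reward, so the two positive results have different hypotheses.

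Later guarantees for countable state spaces commonly assume a known stabilizing policy~\cite{LXM,LC}, or ergodicity conditions across a parametric family~\cite{AS}. Lu and Chen~\cite{LC} prove matching sample complexity bounds for improving on a known stabilizing policy while keeping the drift of a known Lyapunov function. In that setting, stability alone requires no samples. Pavse et al.~\cite{Pavse} learn without a stabilizing policy by shaping the cost, and demonstrate stability empirically.

Adaptive control has a line of sharp limits on feedback. Guo~\cite{Guo} showed that a scalar system with an unknown coefficient and a nonlinearity of order $|y|^b$ can be stabilized exactly when $b<4$; see~\cite{XG,Liu} for other thresholds. Those limits concern how strongly the dynamics amplify errors. Our dynamics have bounded jumps, and our threshold compares the number of models with the rate of simulation. Recurrence~\eqref{eq:heur} itself is classical: it also gives the ratio $4$ in online bidding~\cite{CKNY}.

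We borrow three further tools: the selection rule of~\cite{MS}, the exponential drift argument of Hajek~\cite{Hajek}, and the familiar ball-growing pigeonhole argument for choosing a precision. We prove the versions that we use.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use Lemma~\ref{lem:oracle}, which is proved in Appendix~\ref{app:oracle}. Put
\[
\lambda=\frac{\alpha}{4\nu^2},\qquad \gamma=\frac{\lambda\alpha}{4},\qquad C_0=\frac{e^{\lambda(B+\nu)}}{1-e^{-\gamma}},\qquad v(s)=\lambda\nu(1+\|s\|),
\]
so that $\lambda\nu/K=\gamma/8$. The next lemma describes a policy that is correct only on a ball.

\begin{lem}\label{lem:drift}
Let $M,M'\in\mM$ satisfy $D_R(M,M')\le\alpha/(2\nu)$. Run $\pi_M$ in the model $M'$ from $s_0=s$. For all $k\ge0$ and $b\in\R$,
\begin{equation}\label{eq:tail}
\P(\|s_k\|>b)\le\big(e^{v(s)-\gamma k}+C_0\big)e^{-\lambda b}+k\big(e^{v(s)}+C_0\big)e^{-\lambda R}.
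\end{equation}
If $\|s\|+k\le R$, then the last term can be omitted, and
\begin{equation}\label{eq:hit}
\P\big(\|s_u\|>B\text{ for all }u\le k\big)\le e^{v(s)-\gamma k}.
\end{equation}
\end{lem}

By Lemma~\ref{lem:oracle}(i), the model $\hM_n$ is available at time $t_n$ for all large $n$. Also $2e_n\le\alpha/(2\nu)$ for all large $n$. Below we consider only such $n$. We write $\widehat\P$ and $\widehat\E$ for probability and expectation given all the randomness of the oracle.

\medskip
\noindent{\bf Step 1: a tail bound at every late time.} Fix $s_0$. Let $t$ lie in epoch $n$, where $n$ is large in terms of $s_0$ but not of $M^*$. Suppose that $\mG_{n-W},\dots,\mG_n$ all hold, and put $\rho=R_{n-W-h}$. Lemma~\ref{lem:drift} applies with $R=\rho$ in each of the epochs $n-W,\dots,n$. By \eqref{eq:radii},
\begin{equation}\label{eq:rho}
t<t_{n+1}\le R_{n+1}\le\rho^{\,2^{W+h+1}} .
\end{equation}

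Consider an epoch $l\in[n-W,n-1]$ in which Lemma~\ref{lem:drift} applies with some $R\ge\rho$. Suppose that its initial state satisfies
\begin{equation}\label{eq:start}
v(s_{t_l})\le\min\{\lambda R/2,\ \gamma R_l/2\}.
\end{equation}
The epoch lasts at least $R_l/2$ steps. So \eqref{eq:tail} gives, conditionally on that initial state,
\begin{equation}\label{eq:end}
\widehat\P\big(\|s_{t_{l+1}}\|>b\big)\le(1+C_0)\big(e^{-\lambda b}+t_{n+1}e^{-\lambda\rho/2}\big).
\end{equation}
There are two ways to ensure \eqref{eq:start}. If $l$ is favorable, take $R=R_l$. Jumps have length at most $1$, so
\begin{equation}\label{eq:crude}
v(s_{t_l})\le\lambda\nu(1+\|s_0\|+t_l)\le2\lambda\nu R_l/K=\gamma R_l/4,
\end{equation}
and \eqref{eq:start} holds whatever happened earlier. For any $l$, we may instead take $R=\rho$. Since $\gamma R_l\ge\gamma K\rho\ge\lambda\rho$, condition \eqref{eq:start} then holds whenever $\|s_{t_l}\|\le\rho/(2\nu)-1$.

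Start at a favorable $l\in[n-W,n-1]$. Apply \eqref{eq:end} with $b=\rho/(2\nu)-1$ to the epochs $l,\dots,n-2$ in turn, and with a general $b$ to epoch $n-1$. This gives
\[
\widehat\P(\|s_{t_n}\|>b)\le(1+C_0)e^{-\lambda b}+W\xi,\qquad \xi:=2(1+C_0)e^{\lambda}\,t_{n+1}e^{-\lambda\rho/(2\nu)} .
\]
Now let $0\le b\le\rho$. If $\|s_{t_n}\|\le b/(2\nu)-1$, then $v(s_{t_n})\le\lambda b/2$. In that case \eqref{eq:tail} bounds the conditional probability of $\|s_t\|>b$ by $(1+C_0)e^{-\lambda b/2}+\xi$. For $b>\rho$, we use the resulting bound at $b=\rho$. With \eqref{eq:rho}, we conclude that for large $n$,
\begin{equation}\label{eq:main}
\widehat\P(\|s_t\|>b)\le C_1e^{-\lambda b/(2\nu)}+\exp(-t^{c_1})\qquad\text{for all }b\ge0,
\end{equation}
where $C_1=(1+C_0)(1+e^\lambda)$ and $c_1=2^{-(W+h+2)}$.

\medskip
\noindent{\bf Step 2: boundedness and moments.} By the Borel--Cantelli lemma, almost surely $\mG_n$ holds for all large $n$. Then \eqref{eq:main} gives the tail bound in (a). Boundedness follows by taking $\mS_\zeta$ to be a large ball of radius at least $B$.

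For (b), note that one of $\mG_{n-W},\dots,\mG_n$ fails with probability at most $(W+1)\exp(-f(\rho)^2/2)$. By \eqref{eq:f} and \eqref{eq:rho}, this is smaller than every negative power of $t$. Since $\|s_t\|\le\|s_0\|+t$ always, integrating \eqref{eq:main} over $b\le\|s_0\|+t$ bounds $\E\|s_t\|^p$ for all large $t$. The same inequality $\|s_t\|\le\|s_0\|+t$ covers the earlier times. No constant depends on $M^*$.

\medskip
\noindent{\bf Step 3: recurrence.} Fix an outcome of the oracle for which $\mG_n$ holds for all large $n$, and fix $s$. In this step, ``large'' may depend on these two choices but not on $t$. Start from $s$ at time $t$, and let $T$ be the number of steps until the norm of the state is at most $B$.

Let $l$ be large and favorable, with $t_l\ge t$. Then \eqref{eq:crude} holds with $s$ in place of $s_0$. Apply \eqref{eq:hit} from time $t_l$, with $R=R_l$ and $k=\lfloor R_l/2\rfloor$, to get $\widehat\P(t+T>t_{l+1})\le e^{-\gamma R_l/5}$. Every interval $[u-W,u-1]$ with $u$ large contains a favorable $l$. Hence, for large $m$ with $t_{m-W}\ge t$,
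\begin{equation}\label{eq:late}
\widehat\E(t+T-t_m)_+\le\sum_{u\ge m}t_{u+1}\widehat\P(t+T>t_u)\le\sum_{u>W}t_{u+1}e^{-\gamma R_{u-W}/5}=:C_2 .
\end{equation}
The sum is finite by \eqref{eq:radii}. So $\widehat\E T<\infty$ for every $t$, and it remains to bound $\widehat\E T$ uniformly for large $t$.

Let $t$ lie in a large epoch $n$, and put $k_0=\lfloor R_{n-h}/2\rfloor$. For $k\le k_0$, the next $k$ steps lie in epochs $n$ and $n+1$ and stay in the ball of radius $R_{n-h}$. Let $u\le k$ be the number of these steps in epoch $n$. If $u\ge k/K$, apply \eqref{eq:hit} to the first $u$ steps. Otherwise apply it to the last $k-u$ steps, and use
\[
\lambda\nu u-\gamma(k-u)\le\gamma k/8-31\gamma k/32\le-\gamma k/K .
\]
In both cases $\widehat\P(T>k)\le e^{v(s)-\gamma k/K}$. Taking $m=n+W+1$ in \eqref{eq:late}, we obtain
\[
\widehat\E T\le\sum_{k\ge0}e^{v(s)-\gamma k/K}+t_{n+W+1}\,e^{v(s)-\gamma k_0/K}+C_2 .
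\]
By \eqref{eq:radii}, $t_{n+W+1}$ is at most a fixed power of $k_0$. The right side is therefore bounded in $n$. This proves recurrence, and with it the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $Z_k=e^{\lambda L_M(s_k)}$ and $\Delta=L_M(s_{k+1})-L_M(s_k)$, so $|\Delta|\le\nu$. Suppose that $\|s_k\|\le R$ and $L_M(s_k)>B$. Since $L_M/\nu$ is $1$-Lipschitz, the conditional mean of $\Delta$ under $M'$ is at most $-\alpha+\nu D_R(M,M')\le-\alpha/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E[e^{\lambda\Delta}\mid s_k]\le1-\lambda\alpha/2+\lambda^2\nu^2=1-\gamma\le e^{-\gamma}.
\]
Therefore, whenever $\|s_k\|\le R$,
\begin{equation}\label{eq:Z}
\E[Z_{k+1}\mid s_k]\le e^{-\gamma}Z_k+e^{\lambda(B+\nu)}\mathbf 1\{L_M(s_k)\le B\}.
\end{equation}
Let $\sigma$ be the first $k$ with $\|s_k\|>R$. Induction on \eqref{eq:Z} gives $\E[Z_k;\sigma\ge k]\le e^{v(s)-\gamma k}+C_0$. Since $Z_k\ge e^{\lambda\|s_k\|}$, Markov's inequality bounds $\P(\|s_k\|>b,\sigma\ge k)$ by the first term of \eqref{eq:tail}. It also gives $\P(\sigma=u)\le(e^{v(s)}+C_0)e^{-\lambda R}$, and summing over $u<k$ gives the second term.

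If $\|s\|+k\le R$, then $\sigma>k$ surely. Moreover $\|s_u\|>B$ implies $L_M(s_u)>B$. So \eqref{eq:Z} gives $\E[Z_k;\|s_u\|>B\text{ for all }u<k]\le e^{v(s)-\gamma k}$. As $Z_k\ge1$, this proves \eqref{eq:hit}. \qed

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

We need two lemmas. The first concerns selection, and the second is the source of the exponent $1/4$.

\begin{lem}\label{lem:select}
Consider a selection at level $j$ with tolerance $\delta$, in which every sample average is within $\delta/4$ of its true mean. If the list contains a model in $\mB_j(M^*,r)$, then the output lies in $\mB_j(M^*,3r+\delta)$.
\end{lem}

\begin{lem}\label{lem:seq}
For every $\kappa>1/4$ and integer $h\ge1$, there is an integer $W$ with the following property. For any numbers $0\le y_{a-h}\le\dots\le y_{a+W}$, there is $n\in[a,a+W-1]$ such that
\[
y_j-y_{j-1}\le\kappa\,y_{n+1}\qquad\text{for all }j\in(n-h,n].
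\]
\end{lem}

Take $W$ from Lemma~\ref{lem:seq} with $\kappa=1/4+\eta$, and put $J=\lceil2(W+h+1)/\eta\rceil$. In this proof, ``large'' never depends on $M^*$.

\medskip
\noindent{\bf Step 1: number of calls.} The choice of $h$ gives $|\mN_{n-h}|\le e^{f_n/4}\le q_n$. Run $n$ thus makes at most $(h+1)(n+1)q_n$ comparisons, which is at most $e^{f_{n+1}}$ for large $n$. The runs up to run $n$ make at most $n(h+1)(n+1)q_nk_n$ calls. Since $n=o(f_n)$, for large $n$ the logarithm of this number is at most
\[
(\tfrac14+5\eta)f_{n+1}\le(\tfrac14+5\eta)(1+\eta)f(KR_n)\le(\tfrac14+\varepsilon)f(K^2t_n).
\]
This proves (i).

\medskip
\noindent{\bf Step 2: accuracy on the small ball.} Every sampled value of $\psi$ lies in $[-1,1]$. By Hoeffding's inequality, given the past, an average in run $n$ has error above $9^{-n}/4$ with probability at most $2\exp(-f_{n+1}^2)$. So all averages in the run are accurate except with probability $2\exp(f_{n+1}-f_{n+1}^2)$. When they are, Lemma~\ref{lem:select} and $m_{n-h}\le n$ give, for large $n$,
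\begin{equation}\label{eq:base}
D_{n-h}(M_{n-h},M^*)\le4\cdot9^{-m_{n-h}}\le e_n .
\end{equation}
Rule (C) then gives the bound in (ii).

\medskip
\noindent{\bf Step 3: finding a favorable run.} Define
\[
\varphi(j,i)=-\ln\mu\big(\mB_j(M^*,9^{-i})\big).
\]
This is nonnegative and nondecreasing in both arguments. For $i\le m_j$ the ball contains a point of $\mN_j$. So for large $j$,
\begin{equation}\label{eq:mass}
\varphi(j,i)\le(1+\eta)f_j+j\ln2\le(1+2\eta)f_j\qquad(i\le m_j).
\end{equation}
Fix a large $a$ and put $m=m_{a-h}$, so that $m\ge J$. By telescoping in $i$ and \eqref{eq:mass},
\[
\sum_{i=m-J+1}^{m}\ \sum_{j=a-h}^{a+W}\frac{\varphi(j,i)-\varphi(j,i-1)}{f_j}\le2(W+h+1)\le\eta J .
\]
All terms are nonnegative. Hence there is $i\in(m-J,m]$ with
\[
\varphi(j,i)-\varphi(j,i-1)\le\eta f_j\qquad\text{for all }j\in[a-h,a+W].
\]
Fix this $i$, and apply Lemma~\ref{lem:seq} to $y_j=\varphi(j,i)$. We obtain $n\in[a,a+W-1]$ such that, for all $j\in(n-h,n]$,
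\begin{equation}\label{eq:fav}
\varphi(j,i)-\varphi(j-1,i-1)\le\kappa(1+2\eta)f_{n+1}+\eta f_{n+1}\le(\tfrac14+3\eta)f_{n+1}.
\end{equation}
Since $m_j$ increases by at most $1$ per level, we also have
\begin{equation}\label{eq:i}
m_{n-h}-W-J\le i\le m_{n-h}\le n .
\end{equation}
Declare $n$ favorable if some $i$ satisfies \eqref{eq:fav} and \eqref{eq:i}. This depends only on $M^*$.

\medskip
\noindent{\bf Step 4: a favorable run succeeds.} Fix such $n$ and $i$, and let $r=9^{-i}$. We show by induction that $D_j(M_j,M^*)\le4r$ for $j=n-h,\dots,n$, outside an event of small probability. The case $j=n-h$ follows from \eqref{eq:base}. Suppose that the claim holds for $j-1$. Since $D_{j-1}\le D_j$, the triangle inequality gives
\[
\mB_j(M^*,r)\subseteq\mB_{j-1}(M_{j-1},5r)\subseteq\mB_{j-1}(M^*,9r).
\]
Step (B) draws $q_n$ models from the middle ball. By \eqref{eq:fav}, each lands in the left ball with conditional probability at least
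\[
e^{\varphi(j-1,i-1)-\varphi(j,i)}\ge e^{-(1/4+3\eta)f_{n+1}} .
\]
All of them miss with probability at most $\exp(-e^{\eta f_{n+1}})$. If one of them lands there and all averages are accurate, Lemma~\ref{lem:select} gives $D_j(M_j,M^*)\le3r+9^{-n}\le4r$. This completes the induction.

By \eqref{eq:i}, for large $n$ we then have $D_{n-h}(M_n,M_{n-h})\le8r\le e_n$. So rule (C) outputs $M_n$, and $D_n(\hM_n,M^*)\le e_n$.

Finally, let $\mG_n$ be the event that all averages in run $n$ are accurate and, if $n$ is favorable, that this induction succeeds. For large $n$,
\[
\P(\mG_n^c)\le2\exp(f_{n+1}-f_{n+1}^2)+h\exp(-e^{\eta f_{n+1}})\le\exp(-f_{n+1}^2/2).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:select}}

Let $M\in\mB_j(M^*,r)$ be an entry of the list. If $M$ is the output, we are done. Otherwise $M$ is deleted in a comparison with some $M'$. The mean under $M$ is within $r+\delta/4$ of the sample average. Since $M'$ survives, so is the mean under $M'$. By the choice of the test, $D_j(M,M')-\delta/2\le2r+\delta/2$. This pair had the largest distance among the remaining entries, which include the final output. The output is therefore within $2r+\delta$ of $M$, and within $3r+\delta$ of $M^*$. \qed

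\subsection{Proof of Lemma~\ref{lem:seq}}

Choose an integer $k\ge1+1/(2\sqrt\kappa-1)$, and let $W=hk$. Suppose that every $n\in[a,a+W-1]$ fails. Put $j_0=a+W$. For $l=0,\dots,k-1$, the failure of $n=j_l-1$ gives an index $j_{l+1}\in[j_l-h,j_l-1]$ with
\[
y_{j_{l+1}}-y_{j_{l+1}-1}>\kappa\,y_{j_l}.
\]
Each such $n$ is in range, because $j_l\ge a+W-lh\ge a+1$. The numbers $z_l=y_{j_l}$ are positive and nonincreasing, and $z_{l+1}-z_{l+2}>\kappa z_l$ for $l\le k-2$. The ratios $u_l=z_{l+1}/z_l\in(0,1]$ therefore satisfy $u_l(1-u_{l+1})>\kappa$. By the inequality of arithmetic and geometric means, $u_l-u_{l+1}>2\sqrt\kappa-1$. Summing over $l\le k-2$ gives $u_0-u_{k-1}>1$, which is impossible. \qed

\section{Proof of Theorem~\ref{thm:cost}}

Here $C$ denotes constants that depend only on those in Conditions~\ref{cond:lyap} and~\ref{cond:cost}. Equation \eqref{eq:bellman} at $s=o$ gives $|g_M|\le C$. A Lipschitz function on a ball extends to $\mS$ with the same constant. So for $\|s\|\le R$,
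\begin{equation}\label{eq:pert}
\Big|\int V_M\,dp_M(\cdot|s,a)-\int V_M\,dp_{M'}(\cdot|s,a)\Big|\le H(1+\|s\|)^pD_R(M,M').
\end{equation}
Note also that $D_R\le2$ for every $R$.

We first show that $g_M$ is continuous in the model. Let $R\ge1$ and $D_R(M,M')\le\delta\le\alpha/(2\nu)$. Run $\pi_M$ in $M'$ from $o$ for $k=\lfloor R\rfloor$ steps. Lemma~\ref{lem:drift} gives $\E(1+\|s_u\|)^p\le C$ for $u\le k$. Summing \eqref{eq:bellman} for $M'$ shows that the expected total cost is at least $kg_{M'}-C$. Summing \eqref{eq:bellman} for $M$ and using \eqref{eq:pert} shows that it is at most $kg_M+Ck\delta+C$. By symmetry,
\[
|g_M-g_{M'}|\le C(\delta+1/R).
\]
Lemma~\ref{lem:oracle}(ii) now gives $\E g_{\hM_n}\to g_{M^*}$.

Let $t$ lie in a large epoch $n$. By \eqref{eq:bellman} for $\hM_n$ and by \eqref{eq:pert},
\[
\E\,\cost(s_t,a_t)=\E g_{\hM_n}+\E V_{\hM_n}(s_t)-\E V_{\hM_n}(s_{t+1})+\mathrm{err}_t,
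\]
where
\[
|\mathrm{err}_t|\le2H\,\E\Big[(1+\|s_t\|)^p\big(e_n+\mathbf 1\{\mG_n\text{ fails or }\|s_t\|>R_{n-h}\}\big)\Big].
\]
This tends to $0$ by Theorem~\ref{thm:upper}(b) and the Cauchy--Schwarz inequality. The terms involving $V$ telescope within each epoch, and what remains of each epoch is bounded by Theorem~\ref{thm:upper}(b). Only $O(\ln T)$ epochs begin before time $T$. Summing over $t<T$ and dividing by $T$ proves the theorem. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:obl}}\label{app:lower}

\noindent{\bf Lane models.} Let $G$ be a connected graph of maximum degree at most $4$, with root $\varnothing$ and graph distance $d_G$. A state $(x,w)\in\mS=\Z_+\times G$ has a \emph{height} $x$ and a \emph{configuration} $w$. Put $o=(0,\varnothing)$ and
\[
\dist\big((x,w),(x',w')\big)=\max\{|x-x'|,\ d_G(w,w')/2\}.
\]
An action moves $w$ to any chosen vertex within graph distance $2$, in a way that is known and is the same in all models. This takes at most $25$ actions.

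Fix real radii $r_0=0$, $r_1\ge1$ and $r_{i+1}\ge2r_i$. A \emph{lane model} is specified by paths $\omega_i:\Z_+\to G$ for $i\ge0$. They satisfy $\omega_i(0)=\varnothing$ and $d_G(\omega_i(x),\omega_i(x+1))\le1$, and $\omega_0$ is constant. Lane $i$ is the set
\[
\Lambda_i=\{(x,\omega_i(x)):\ r_i<x\le6r_{i+1}\}.
\]
The height falls by $1$ if the current state lies on a lane. Otherwise it rises by $1$.

\begin{lem}\label{lem:lane}
Every lane model satisfies Condition~\ref{cond:lyap} with $(\alpha,\nu,B)=(1,119,0)$.
\end{lem}

We draw a lane model at random and start from $(x_0,\varnothing)$. Until its first visit to a lane, the real trajectory has height $x_0+t$. Call this part of the trajectory, including that visit, the \emph{climb}. Let $E_i$ be the event that the climb ends on $\Lambda_i$. On $E_i$ it ends by time $6r_{i+1}$, and $E_i$ is empty if $6r_{i+1}<x_0$.

It is enough to prove bounds $\P(E_i)\le p_i$, for all large $i$, that do not depend on $x_0$ and satisfy $\sum_ip_i<\infty$. Indeed, for large $x_0$ the climb then lasts forever with probability at least $1-\zeta$. By averaging, the same holds for some fixed model, and the class defeats the policy.

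\medskip
\noindent{\bf The tree classes.} Let $G$ be the tree of finite binary words. Fix integers $0=n_0<n_1<\cdots$ with $n_i\le r_i/2$. For $z\in\{0,1\}^{\mathbb N}$, let $\omega_i(x)$ consist of the first $x$ letters of
\[
z_1z_2\cdots z_{n_i}000\cdots .
\]
Call the resulting model $M_z$, and let $\mM=\{M_z\}$. For $r_i<R\le r_{i+1}$, only the lanes $0,\dots,i$ meet the ball of radius $R$, so $N(R,0)\le2^{n_i}$. Thus $\mM$ has growth at most $F$ provided that $2^{n_i}\le F(r_i)$ for $i\ge1$.

\begin{lem}\label{lem:escape}
Let $z$ be uniformly random, and put $\ell_i=1+\log_2(6r_{i+1})$. For $i\ge1$, every online policy satisfies
\begin{equation}\label{eq:ad}
\P(E_i)\le\big(Q(6r_{i+1})+\ell_i\big)\,2^{-(n_i-n_{i-1})},
\end{equation}
and every oblivious policy satisfies
\begin{equation}\label{eq:ob}
\P(E_i)\le Q(6r_{i+1})\,2^{-n_i}+\ell_i\,2^{-(n_i-n_{i-1})}.
\end{equation}
\end{lem}

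\noindent{\bf Proof of Theorem~\ref{thm:lower} for general $F$.} Fix a large integer $k$. For $i\ge1$, let
\[
n_i=2^{i+k}-4i,\qquad F(r_i)=2^{n_i}.
\]
Since $n_{i+1}\ge2n_i$, property \eqref{eq:f} gives $r_{i+1}\ge2r_i$. Since $f(R)=o(R)$, we have $n_i\le r_i/2$ when $k$ is large. For $i\ge2$,
\[
n_i-n_{i-1}=\tfrac14n_{i+1}+i-3 .
\]
By assumption $Q(6r_{i+1})=O(2^{n_{i+1}/4})$, and by \eqref{eq:f} we have $\ell_i=O(n_{i+1})$. So \eqref{eq:ad} gives $\P(E_i)=O(2^{-i})$, which is summable.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower} on $\Z_+^3$.} Let $G$ be the grid $\Z_+^2$, rooted at $0$. Then $\dist$ comes from the norm $\max\{|x|,\|w\|_1/2\}$. For $i\ge1$ let $r_i=2^{2^i+i}$, so that $r_{i+1}=2^{1-i}r_i^2$. Draw independent uniform points $y_i\in\{0,\dots,r_i/2-1\}^2$. Let $\omega_i$ follow a shortest path to $y_i$ and then stay there. Every state of $\Lambda_i$ then has configuration $y_i$. For $r_i<R\le r_{i+1}$, the class of all these models has
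\[
N(R,0)\le\prod_{j=1}^i r_j^2\le2^{4\cdot2^i+i^2+i}\le R^{4+o(1)} .
\]

Condition on the randomness of the policy and on all $y_j$ with $j\ne i$. Consider the run of the policy in the model with lane $i$ erased. It does not depend on $y_i$. The true run agrees with it up to and including the first choice of a state of $\Lambda_i$, whether simulated or visited. So $E_i$ requires $y_i$ to be one of the at most $Q(6r_{i+1})+6r_{i+1}+1$ configurations that this reference run simulates or visits by time $6r_{i+1}$. Since $Q(t)=O(t)$, we get $\P(E_i)=O(r_{i+1}/r_i^2)=O(2^{-i})$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:obl}.} Use a tree class with $r_1$ large and
\[
r_{i+1}=\max\big\{2r_i,\ f^{-1}((1+\varepsilon)f(r_i))\big\},\qquad n_i=\lfloor\log_2F(r_i)\rfloor\qquad(i\ge1).
\]
Then $n_i\le r_i/2$, the $n_i$ increase strictly, and $f(r_i)$ grows at least geometrically. We have $f(r_{i+1}/2)\le(1+\varepsilon)f(r_i)$, so $Q(6r_{i+1})=O(F(r_i)^{1-\varepsilon^2})$. By \eqref{eq:f}, $r_{i+1}\le r_i^2$, and hence $\ell_i=O(f(r_i))$. Also $2^{n_i-n_{i-1}}\ge\frac12F(r_i)^{\varepsilon/2}$ for $i\ge2$. Now \eqref{eq:ob} gives
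\[
\P(E_i)=O\big(F(r_i)^{-\varepsilon^2}+f(r_i)F(r_i)^{-\varepsilon/2}\big),
\]
which is summable. \qed

\subsection{Proof of Lemma~\ref{lem:lane}}

For $s=(x,w)$, put $\Delta_i=d_G(w,\omega_i(x))$ and
\[
L_i(s)=x+2\Delta_i+10r_i+28\,(x+\Delta_i-3r_{i+1})_+,\qquad L(s)=\min_{i\ge0}L_i(s).
\]
The minimum is attained because $r_i\to\infty$. Each $\Delta_i$ is $3$-Lipschitz. Hence each $L_i$, and so $L$, is Lipschitz with constant $7+28\cdot4=119$. Since $L(o)=0$, we have $L(s)\le119\|s\|$. Since $d_G(w,\varnothing)\le x+\Delta_i$, we also have $L(s)\ge\|s\|$.

Let $s\ne o$, and let $i$ attain the minimum. It suffices to find an action that lowers $L_i$ by at least $1$. The next height $x'=x\pm1$ does not depend on the action, and $d_G(w,\omega_i(x'))\le\Delta_i+1$. Move $w$ as far as possible toward $\omega_i(x')$. The new value of $\Delta_i$ is then at most $(\Delta_i-1)_+$.

If $\Delta_i\ge1$, then $x+2\Delta_i$ falls by at least $1$ and $x+\Delta_i$ does not rise. So $L_i$ falls by at least $1$.

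Suppose that $\Delta_i=0$. Then $x\ge1$, and $\Delta_j\le2x$ for every $j$. Consequently $L_j(s)\le5x+10r_j$ whenever $x\le r_{j+1}$. We claim that $s\in\Lambda_i$.
\begin{itemize}
\item If $x\le r_i$, then $i\ge1$ and $L_{i-1}(s)\le5x+5r_i\le x+9r_i<L_i(s)$.
\item If $x>6r_{i+1}$, then $L_i(s)>15x$, while $L_j(s)<15x$ for the $j$ with $r_j<x\le r_{j+1}$.
\end{itemize}
Both cases contradict the choice of $i$, which proves the claim. So the height falls by $1$ and $\Delta_i$ remains $0$. Again $L_i$ falls by at least $1$. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}

Say that a state $(x,w)$ \emph{guesses} a word $u\in\{0,1\}^{n_i}$ if $x>r_i$, the word $w$ has length $x$, and $w$ begins with $u$. A state guesses at most one word. Every state of $\bigcup_{j\ge i}\Lambda_j$ guesses $z^{(i)}:=z_1\cdots z_{n_i}$.

Condition on the randomness of the policy and on $z^{(i-1)}$. Consider the reference run of the policy in the model that has only the lanes $0,\dots,i-1$. This run is now deterministic. The true run agrees with it up to and including the first choice of a state of $\bigcup_{j\ge i}\Lambda_j$, whether simulated or visited. On $E_i$, this happens no later than the end of the climb. Thus $E_i$ implies that, in the reference run, $z^{(i)}$ is guessed by one of the following:
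\begin{enumerate}
\item[(1)] a state simulated by time $6r_{i+1}$;
\item[(2)] a state of the climb with height at most $6r_{i+1}$.
\end{enumerate}
The states in (1) guess at most $Q(6r_{i+1})$ words. For (2), suppose that states of the climb at heights $x<x'$ guess different words. Their configurations are at tree distance at least $x+x'-2n_i$. They are visited $x'-x$ steps apart, so this distance is at most $2(x'-x)$. Hence $x'\ge3x-2n_i\ge2x$, because $2n_i\le r_i<x$. The states in (2) therefore guess at most $\ell_i$ words.

Under the conditioning, $z^{(i)}$ is uniform over $2^{n_i-n_{i-1}}$ words. This proves \eqref{eq:ad}. For an oblivious policy, the states in (1) are independent of all of $z$. They guess $z^{(i)}$ with probability at most $Q(6r_{i+1})2^{-n_i}$, which proves \eqref{eq:ob}. \qed

\end{document}
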